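\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sharp Error Bounds for the Mean-Field Approximation of Multi-Agent Reinforcement Learning with a Shared Global State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field control (MFC) replaces a cooperative multi-agent reinforcement learning (MARL) problem by its infinite-population limit. For $N$ agents with local state space $\X$, action space $\U$ and a shared global state, Mondal, Aggarwal and Ukkusuri bounded the resulting error by $\mathcal O(e)$, where $e=(\sqrt{|\X|}+\sqrt{|\U|})/\sqrt N$. They require Lipschitz policies and $\gamma S_P<1$, where $\gamma$ is the discount factor and $S_P$ is built from the Lipschitz constants. We prove a bound for every $\gamma$ and show that, for $\gamma\ge1/2$, it equals the worst-case error up to an absolute constant, uniformly in all parameters. Its order is $e$, $e\log(1/e)$ or $e^{\log(1/\gamma)/\log S_P}$ according as $\gamma S_P$ is below, equal to or above $1$. In the first case it saves a factor $1/(1-\gamma)$ over the earlier bound. We then compare the optimal values over all policies. There $S_P$ is replaced by $1+L_P$, where $L_P$ is the Lipschitz constant of the local transitions, and $e$ by $\sqrt{|\X|/N}+|\U|/N$. These rates are also optimal. Finally, for weakly interacting agents, the known horizon factor $(1-\gamma)^{-3}$ becomes $(1-\gamma)^{-2}$ for Lipschitz policies and $(1-\gamma)^{-5/2}$ for unrestricted ones, and neither power can be lowered.
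\end{abstract}

\section{Introduction}

A fleet of taxis and a group of firms serving one market have two features in common. Many similar units act toward one goal, and all are exposed to a quantity, such as demand or price, that they influence only collectively. Cooperative multi-agent reinforcement learning (MARL) models such systems, but its joint state space is exponential in the number $N$ of agents. Mean-field control (MFC) avoids this growth by optimizing the distribution of an infinite population. Its usefulness depends on how far the two problems are apart.

Mondal, Aggarwal and Ukkusuri \cite{MAU} bounded this distance by $\mathcal O(N^{-1/2})$ in the presence of a shared global state. Their theorem concerns agents who all follow one Lipschitz policy, and it requires $\gamma S_P<1$ for a constant $S_P>1$. For a given model it therefore says nothing once the discount factor $\gamma$ is close to $1$. It also does not compare MFC with the best that $N$ coordinated agents can do.

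Which of these restrictions are real, and how large can the error actually be? We answer with upper bounds that hold for every discount factor, and with models that attain them.

\subsection{Our Contribution}

We work in the model of \cite{MAU} and write $H=1/(1-\gamma)$.

Theorem \ref{t1} bounds the quantity studied in \cite{MAU}, under the same two assumptions, for every $\gamma$. By Theorem \ref{t3}(a), the bound is attained up to a factor $c_*\gamma$, where $c_*>0$ is absolute. For $\gamma\ge1/2$ this settles the joint dependence of the worst-case error on $N$, $|\X|$, $|\U|$, $\gamma$, the reward bound and all four Lipschitz constants. In particular, $\gamma S_P<1$ is necessary for the worst-case rate $N^{-1/2}$, and when it holds the bound of \cite{MAU} can be divided by $H$.

Theorem \ref{t2} drops the assumption on policies and lets the agents use any joint, history-dependent strategy. The threshold moves to $\gamma(1+L_P)=1$, and the action space enters through $|\U|/N$ instead of $\sqrt{|\U|/N}$. Corollary \ref{cor} gives the exact worst-case rate for each sign of the error.

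The two signs also depend differently on the horizon. A finite population can observe its own fluctuations and keep the favorable ones, which the mean-field population cannot do. We show that this gains at most a factor of order $\sqrt H$, and Theorem \ref{t3}(d) shows that the gain occurs.

\subsection{Related Works}

\textbf{MFC as an Approximation of MARL:} Convergence in discrete time goes back to Gast and Gaujal \cite{GG}. Gu et al.\ \cite{Gu} proved a rate $N^{-1/2}$ for small discount factors, and Cui et al.\ \cite{Cui} proved convergence with environment states. For finite spaces without a global state or interaction through actions, Bayraktar and Kara \cite{BK} bound the gap to the centralized optimum under a contraction condition involving a Dobrushin coefficient. See also \cite{BBK}.

\textbf{MFC with Common Noise:} The closest upper bound for arbitrary $\gamma$ is due to Motte and Pham \cite{MP}. With exogenous common noise and dynamics of Lipschitz constant $K_F$, they bound the gap between optimal values by $\mathcal O(M_N^\alpha)$. Here $\alpha=\min\{1,\log(1/\gamma)/\log_+(2K_F)\}$, and $M_N$ is the sampling error of the joint state-action distribution, which is of order $\sqrt{|\X||\U|/N}$ on finite spaces. Exponents of this form are thus theirs. They treat compact spaces, which we do not. On finite spaces we improve both the base and the exponent (Section \ref{special}) and give matching lower bounds. Recent work treats non-exchangeable agents \cite{MekP}, a hidden common state \cite{BK2}, and finite horizons with value functions assumed to be Lipschitz \cite{LT}.

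\textbf{Lower Bounds:} For mean-field games, Yardim, Goldman and He \cite{YGH} showed that expanding dynamics can amplify sampling noise, and obtained a stationary game with exploitability $\Omega(N^{\log_2\gamma})$. Theorem \ref{t3}(a)--(c) uses their amplification idea with a different construction, designed to match the upper bound in every parameter. Its analysis uses Sellke's representation of epidemics \cite{Sel}.

\textbf{Continuous Time:} The coupling with independent copies behind Theorem \ref{t1} is the classical one presented by Sznitman \cite{Szn}. Munoz \cite{Mun} obtained optimal rates for controlled diffusions by building a mean-field competitor from the particle system through repeated recoupling. One half of Theorem \ref{t2} follows a similar plan, with an entropy estimate controlling the accumulated noise.

\section{MARL with Shared Global State}

The sets $\X$, $\U$ and $\G$ of local states, actions and global states are finite, and $\Delta(\cdot)$ denotes the probability simplex. At time $t$, agent $i$ has state $x_t^i$ and takes action $u_t^i$, and the global state is $g_t^N$. Let $\mu_t^N$, $\nu_t^N$ and $\rho_t^N$ be the empirical distributions of the states, the actions and the state-action pairs. Given the past and the current actions, the variables
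\[
x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^N,g_t^N,\nu_t^N)\quad(1\le i\le N),\qquad g_{t+1}^N\sim P_G(\mu_t^N,g_t^N,\nu_t^N)
\]
are independent. The average reward is $R_t^N=\frac1N\sum_i r(x_t^i,u_t^i,\mu_t^N,g_t^N,\nu_t^N)$. The initial states are arbitrary and are left out of the notation.

A policy is a map $\pi_t:\X\times\Delta(\X)\times\G\to\Delta(\U)$. For a sequence $\pi=(\pi_t)_{t\ge0}$, let $V_N(\pi)=\sum_t\gamma^t\E R_t^N$, where $\gamma\in(0,1)$ and the actions $u_t^i\sim\pi_t(x_t^i,\mu_t^N,g_t^N)$ are drawn independently. Let $V_N^*$ be the supremum of the same sum over all randomized, history-dependent rules for choosing the joint action. This is the value of a finite Markov decision process, so a deterministic stationary rule attains it.

\section{Mean-Field Control Framework}\label{mfc}

For $\rho\in\Delta(\X\times\U)$ with marginals $\mu$ and $\nu$, put
\[
r^{\MF}(\rho,g)=\sum_{x,u}\rho(x,u)\,r(x,u,\mu,g,\nu),\qquad P^{\MF}(\rho,g)=\sum_{x,u}\rho(x,u)\,P(x,u,\mu,g,\nu).
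\]
The mean-field process starts from $\mu_0=\mu_0^N$ and $g_0=g_0^N$. At time $t$ one chooses $\rho_t$ with state marginal $\mu_t$. If $\nu_t$ is its action marginal, then
\begin{equation}\label{mf}
\mu_{t+1}=P^{\MF}(\rho_t,g_t),\qquad g_{t+1}\sim P_G(\mu_t,g_t,\nu_t).
\end{equation}
A policy sequence chooses $\rho_t(x,u)=\mu_t(x)\pi_t(x,\mu_t,g_t)(u)$ and has value $V_\infty(\pi)=\sum_t\gamma^t\E r^{\MF}(\rho_t,g_t)$. Let $V_\infty^*$ be the supremum over all policy sequences. By the Bellman equation, no choice of $\rho_t$ based on the past and on auxiliary randomness earns more than $V_\infty^*$.

\section{Approximation Results}

The following two assumptions are those of \cite{MAU}.

\begin{assumption}\label{a1}
There are $M_R>0$ and $L_R,L_P,L_G\ge0$ such that $|r|\le M_R$ and, for all arguments, with $\delta=|\mu-\mu'|_1+|\nu-\nu'|_1$,
\begin{align*}
|r(x,u,\mu,g,\nu)-r(x,u,\mu',g,\nu')|&\le L_R\delta,\\
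|P(x,u,\mu,g,\nu)-P(x,u,\mu',g,\nu')|_1&\le L_P\delta,\\
|P_G(\mu,g,\nu)-P_G(\mu',g,\nu')|_1&\le L_G\delta.
\end{align*}
\end{assumption}

\begin{assumption}\label{a2}
Every policy in the admissible class $\Pi$ satisfies $|\pi(x,\mu,g)-\pi(x,\mu',g)|_1\le L_Q|\mu-\mu'|_1$.
\end{assumption}

All our bounds have one shape. For nonnegative sequences $c$ and $w$, define
\begin{equation}\label{B}
\mathcal B[c,w]=\sum_{t\ge0}\gamma^t\min\Big\{2M_R,\ M_Rc_t+L_Rw_t+M_RL_G\sum_{s<t}w_s\Big\}.
\end{equation}
Given $q,\xi,\zeta\ge0$ and $\iota\in\{0,1\}$, let $\Err(q,\iota,\xi,\zeta)=\mathcal B[c,w]$, where $d_0=0$ and
\begin{equation}\label{rec}
a_t=d_t+\xi,\quad c_t=d_t+qa_t,\quad b_t=\iota c_t+\zeta,\quad w_t=a_t+b_t,\quad d_{t+1}=c_t+L_Pw_t.
\end{equation}
Here $a_t$ and $b_t$ will bound the errors in the state and action distributions. The numbers $d_t$ and $c_t$ will measure how many agents differ from a mean-field copy before and after acting. Eliminating variables gives
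\begin{equation}\label{lin}
d_{t+1}=Sd_t+\lambda\xi+L_P\zeta,\qquad \lambda=q+L_P+\iota qL_P,\qquad S=1+\lambda+\iota L_P.
\end{equation}
The sampling errors that we insert are
\[
e_X=\min\{2,\sqrt{|\X|/N}\},\qquad e_U=\min\{2,\sqrt{|\U|/N}\},\qquad e_U'=\min\{2,|\U|/N\}.
\]
As in \cite{MAU}, let $S_P=1+2L_P+L_Q(1+L_P)$, $S_R=M_R(1+L_Q)+L_R(2+L_Q)$ and $S_G=L_G(2+L_Q)$. Note that $S=S_P$ for $(q,\iota)=(L_Q,1)$, and $S=1+L_P$ for $(q,\iota)=(0,0)$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, for every $\gamma\in(0,1)$,
\[
\Big|\sup_{\pi\in\Pi^\infty}V_N(\pi)-\sup_{\pi\in\Pi^\infty}V_\infty(\pi)\Big|\le\sup_{\pi\in\Pi^\infty}|V_N(\pi)-V_\infty(\pi)|\le\Err_1:=\Err(L_Q,1,e_X,e_U).
\]
If $\gamma S_P<1$, then $\Err_1\le\Lambda_1\max\{e_X,e_U\}$, where $\Lambda_1=(S_R+\gamma HM_RS_G)/(1-\gamma S_P)$.
\end{theorem}

The proof is in Appendix \ref{p1}. For comparison, the last of the three terms in \cite[Theorem 1]{MAU} simplifies to $(2+L_P)\gamma H\Lambda_1(\sqrt{|\X|}+\sqrt{|\U|})/\sqrt N$. So where that theorem applies, its bound exceeds ours by a factor of at least $2\gamma H$.

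The next theorem places no restriction on policies. It is proved in Appendix \ref{p2}.

\begin{theorem}\label{t2}
Let $\Err_2=\Err(0,0,e_X,e_U')$, and let $\Err_3=\mathcal B[v,v]$ with $v_t=\sqrt{8t|\X|/N}+L_P\sum_{s<t}v_s$. Under Assumption \ref{a1}, for every $\gamma\in(0,1)$,
\[
-4\Err_2\le V_N^*-V_\infty^*\le\Err_3.
\]
If $\gamma(1+L_P)<1$, then
\[
\Err_2\le\Lambda_2(e_X+e_U'),\qquad \Err_3\le\Lambda_2\sqrt{\frac{8H|\X|}{N}},\qquad\text{where }\Lambda_2=\frac{M_R+L_R+\gamma HM_RL_G}{1-\gamma(1+L_P)}.
\]
\end{theorem}

The proof is constructive. A coordinator who knows the model can turn any $\epsilon$-optimal mean-field policy sequence, even a discontinuous one, into a joint strategy with value at least $V_N^*-\epsilon-4\Err_2-\Err_3$. None of the bounds depends on $|\G|$.

\section{Matching Lower Bounds}

By a model we mean a choice of $\G$, $r$, $P$, $P_G$ and initial states that satisfies Assumption \ref{a1} with the given constants. The following theorem is proved in Appendix \ref{p3}.

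\begin{theorem}\label{t3}
There is an absolute constant $c_*>0$ such that the following hold. In \textup{(a)--(c)}, the parameters $N,\gamma,M_R,L_R,L_P,L_G,L_Q$ and the sizes $|\X|,|\U|\ge3$ are arbitrary.
\begin{itemize}
\item[(a)] Some model and some stationary policy $\pi$ obeying Assumption \ref{a2} have $V_N(\pi)-V_\infty(\pi)\ge c_*\gamma\Err_1$. The functions $r,P,P_G,\pi$ do not depend on $N$ or $\gamma$.
\item[(b)] Some model has $V_\infty^*-V_N^*\ge c_*\gamma\Err_2$.
\item[(c)] Some model has $V_N^*-V_\infty^*\ge c_*\gamma\,\Err(0,0,e_X,0)$.
\item[(d)] Let $\gamma\ge1/2$, $|\X|=4k$ and $|\U|=2^k+2$, and let $N\ge H|\X|$ be a multiple of $2k$. Some model with $L_R=L_P=0$ and $L_G=1$ has
\[
V_N^*-V_\infty^*\ge c_*M_R\min\big\{H,\ H^{5/2}\sqrt{|\X|/N}\big\}.
\]
\end{itemize}
\end{theorem}

Taking $\Pi=\{\pi\}$ in (a) shows that Theorem \ref{t1} is sharp for the difference of the suprema as well. To read off the rates, put $\psi_S(z)=1$ for $z>1$, and for $0<z\le1$ put
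\[
\psi_S(z)=\begin{cases}z,&\gamma S<1,\\ z\log(2/z),&\gamma S=1,\\ z^{\log(1/\gamma)/\log S},&\gamma S>1.\end{cases}
\]

\begin{corollary}\label{cor}
Fix $\gamma$ and the constants in Assumptions \ref{a1} and \ref{a2}, with $L_P>0$. Uniformly in $N$ and $|\X|,|\U|\ge3$, the suprema over all models (and, in the first line, over all policy sequences obeying Assumption \ref{a2}) satisfy
\begin{align*}
\sup|V_N(\pi)-V_\infty(\pi)|&\asymp\psi_{S_P}\big(\sqrt{|\X|/N}+\sqrt{|\U|/N}\big),\\
\sup\,(V_\infty^*-V_N^*)&\asymp\psi_{1+L_P}\big(\sqrt{|\X|/N}+|\U|/N\big),\\
\sup\,(V_N^*-V_\infty^*)&\asymp\psi_{1+L_P}\big(\sqrt{|\X|/N}\big).
\end{align*}
\end{corollary}

The proof is in Appendix \ref{p4}. To see the role of the horizon, take $|\X|=|\U|=4$, $M_R=L_G=1$, $L_R\le1$ and $\gamma\ge1/2$. Suppose the interaction is weak, in the sense that $S_P\le1+1/(2H)$. The bound of \cite{MAU} is then of order $H^3/\sqrt N$. For large even $N$, Theorems \ref{t1}--\ref{t3} show that the worst case has order $H^2/\sqrt N$ in the first two lines of the corollary and $H^{5/2}/\sqrt N$ in the third.

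\section{Improvement in a Special Case}\label{special}

The exponent improves if agents partly forget their local states.

\begin{assumption}\label{a3}
For some $\kappa\in[0,1]$ and all arguments, $|P(x,u,\mu,g,\nu)-P(x',u,\mu,g,\nu)|_1\le2\kappa$.
\end{assumption}

\begin{theorem}\label{t4}
Under Assumptions \ref{a1} and \ref{a3},
\[
|V_N^*-V_\infty^*|\le C\,\psi_{\kappa+L_P}\big(\sqrt{|\X|/N}+|\U|/N\big),
\]
where $C$ depends only on $\gamma,\kappa,M_R,L_R,L_P,L_G$.
\end{theorem}

The proof is in Appendix \ref{p4}. Consider a finite model that also fits the setting of \cite{MP} with the discrete metrics. One can then take $\kappa\le\min\{1,K_F\}$ and $L_P\le K_F$. Our growth factor $\kappa+L_P$ is therefore at most their $2K_F$, and it is strictly smaller whenever $K_F>1$.

\section{Proof Outline}

\textbf{Step 1:} We attach to each agent a \emph{shadow} that moves in the mean-field environment. The empirical state distribution of the shadows has expected error at most $e_X$ at all times. The telescoping argument of \cite{MAU} pays a new sampling error at each step, and avoiding this saves the factor $H$.

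\textbf{Step 2:} We couple each agent maximally with its shadow, and the two global states with each other. Counting disagreements gives \eqref{rec} and Theorem \ref{t1}.

\textbf{Step 3:} For the lower estimate in Theorem \ref{t2}, each agent copies the action of its shadow. Errors then feed back neither through the policy nor through the action distribution, so $q=\iota=0$. A randomized Shapley--Folkman rounding (see \cite{Sta}) leaves at most $|\X|+|\U|$ shadows with uncertain actions, without weakening Step 1.

\textbf{Step 4:} For the upper estimate, we apply the kernels realized by an optimal $N$-agent strategy to a noiseless distribution. The expected relative entropy between the two grows by at most $|\X|/N$ per step. A mean-field controller then tracks the noiseless distribution.

\textbf{Step 5:} For Theorem \ref{t3}(a)--(c), sampling noise starts an epidemic that never starts in the mean-field system. It follows \eqref{rec} up to absolute constants until it saturates. In (d), the agents steer the global state so as to retain favorable fluctuations.

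\section{Conclusions}

For $\gamma\ge1/2$ we have determined, up to absolute constants, the worst-case error for Lipschitz policies and the worst-case value of $V_\infty^*-V_N^*$. For $V_N^*-V_\infty^*$ we have the exact rate in $N$ and $|\X|$ at every fixed discount factor, and the exact power of the horizon under weak interaction. We have not shown that $\Err_3$ is optimal in all parameters simultaneously. That question, and the extension to continuous spaces, are left open.

\appendix

\section{Proof of Theorem \ref{t1}}\label{p1}

\subsection{Approximation Lemma}

Fix any policy sequence $\pi$ and its mean-field process. Write $P_t(x,u)=P(x,u,\mu_t,g_t,\nu_t)$. The shadows start from $\bar x_0^i=x_0^i$. At time $t$, put $p_i^\circ=\pi_t(\bar x_t^i,\mu_t,g_t)$ and consider the polytope of all $p=(p_i)\in\Delta(\U)^N$ with
\begin{equation}\label{poly}
\sum_i(p_i-p_i^\circ)=0,\qquad\sum_{i,u}\big(p_i(u)-p_i^\circ(u)\big)P_t(\bar x_t^i,u)=0.
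\end{equation}
\emph{Independent} shadows use $p=p^\circ$. \emph{Coordinated} shadows use a random vertex $p$ with mean $p^\circ$, which exists because $p^\circ$ lies in the polytope. Given $p$, the shadows independently draw $\bar u_t^i\sim p_i$ and $\bar x_{t+1}^i\sim P_t(\bar x_t^i,\bar u_t^i)$. These draws are independent of $g_{t+1}$ given the past. Let $\bar\mu_t$ and $\bar\nu_t$ be the empirical state and action distributions of the shadows. The next lemma is proved in Appendix \ref{pl1}.

\begin{lemma}\label{l1}
For both kinds of shadows and all $t$,
\[
\E\,\frac1N\sum_ir(\bar x_t^i,\bar u_t^i,\mu_t,g_t,\nu_t)=\E r^{\MF}(\rho_t,g_t),\qquad\E|\bar\mu_t-\mu_t|_1\le e_X.
\]
Moreover, $\E|\bar\nu_t-\nu_t|_1$ is at most $e_U$ for independent shadows and at most $3e_X+e_U'$ for coordinated ones.
\end{lemma}

\subsection{Proof of the Theorem}

Recall that under a maximal coupling of two distributions, the samples differ with probability equal to half the $\ell_1$ distance. Fix $\pi\in\Pi^\infty$ and use independent shadows. Given the joint past, draw the pairs $(u_t^i,\bar u_t^i)$ independently from maximal couplings of their prescribed laws. Then do the same for the pairs $(x_{t+1}^i,\bar x_{t+1}^i)$ and $(g_{t+1}^N,g_{t+1})$. Each system retains its own law.

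Let $\Omega_t$ be the event that $g_s^N=g_s$ for all $s\le t$. Define
\begin{align*}
\hat d_t&=\frac2N\sum_i\mathbb P\big(\Omega_t,\ x_t^i\ne\bar x_t^i\big),&\hat a_t&=\E\big[\one_{\Omega_t}|\mu_t^N-\mu_t|_1\big],\\
\hat c_t&=\frac2N\sum_i\mathbb P\big(\Omega_t,\ (x_t^i,u_t^i)\ne(\bar x_t^i,\bar u_t^i)\big),&\hat b_t&=\E\big[\one_{\Omega_t}|\nu_t^N-\nu_t|_1\big],
\end{align*}
and $\hat w_t=\hat a_t+\hat b_t$. Changing one agent moves an empirical distribution by at most $2/N$. Hence Lemma \ref{l1} gives $\hat a_t\le\hat d_t+e_X$ and $\hat b_t\le\hat c_t+e_U$.

On $\Omega_t$, an agent in the same state as its shadow chooses a different action with conditional probability at most $\frac12L_Q|\mu_t^N-\mu_t|_1$. Thus $\hat c_t\le\hat d_t+L_Q\hat a_t$. The same argument for $P$ and $P_G$, together with $\Omega_{t+1}\subseteq\Omega_t$, gives
\begin{align}
\hat d_{t+1}&\le\hat c_t+L_P\hat w_t,\label{loc}\\
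\mathbb P(\Omega_t^c)&\le\frac{L_G}2\sum_{s<t}\hat w_s.\label{glob}
\end{align}
Since $\hat d_0=0$, induction shows that the hatted sequences are bounded by the solution of \eqref{rec} with inputs $(L_Q,1,e_X,e_U)$.

On $\Omega_t$, if an agent agrees with its shadow in state and action, their rewards differ by at most $L_R(|\mu_t^N-\mu_t|_1+|\nu_t^N-\nu_t|_1)$. In all cases they differ by at most $2M_R$. By Lemma \ref{l1} and \eqref{glob},
\begin{equation}\label{rew}
\big|\E R_t^N-\E r^{\MF}(\rho_t,g_t)\big|\le\min\Big\{2M_R,\ M_R\hat c_t+L_R\hat w_t+M_RL_G\sum_{s<t}\hat w_s\Big\}.
\end{equation}
Summing with weights $\gamma^t$ gives $|V_N(\pi)-V_\infty(\pi)|\le\Err_1$.

For the last claim, increase both $\xi$ and $\zeta$ to $z=\max\{e_X,e_U\}$. Then $a_t=S_P^tz$, $c_t\le(1+L_Q)S_P^tz$ and $w_t=(2+L_Q)S_P^tz$. Drop the truncation in \eqref{B} and use
\begin{equation}\label{swap}
\sum_t\gamma^t\sum_{s<t}w_s=\gamma H\sum_s\gamma^sw_s.
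\end{equation}
This gives $\Err_1\le\Lambda_1z$. \qed

\section{Proof of Theorem \ref{t2}}\label{p2}

\subsection{Entropy Lemma}

Run the $N$ agents under any joint strategy. Let $\hat\pi_t(u|x)=\rho_t^N(x,u)/\mu_t^N(x)$, taken to be uniform if $\mu_t^N(x)=0$. Define $\tilde\mu_0=\mu_0^N$ and
\[
\tilde\rho_t(x,u)=\tilde\mu_t(x)\hat\pi_t(u|x),\qquad\tilde\mu_{t+1}=\sum_{x,u}\tilde\rho_t(x,u)P(x,u,\mu_t^N,g_t^N,\nu_t^N).
\]
The next lemma is proved in Appendix \ref{pl2}.

\begin{lemma}\label{l2}
For all $t$, $\E|\rho_t^N-\tilde\rho_t|_1=\E|\mu_t^N-\tilde\mu_t|_1\le\sigma_t:=\sqrt{2t|\X|/N}$.
\end{lemma}

\subsection{Proof of the Theorem}

\textbf{Lower estimate.} Fix any policy sequence $\pi$. Use coordinated shadows, set $u_t^i=\bar u_t^i$, and couple the transitions as in Appendix \ref{p1}. This is a randomized joint strategy: the coordinator observes each real transition and then samples the simulated one from its conditional law under the coupling.

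Now $\hat c_t=\hat d_t$ and $\nu_t^N=\bar\nu_t$. Lemma \ref{l1} gives $\hat a_t\le\hat d_t+e_X$ and $\hat b_t\le3e_X+e_U'$. Inequalities \eqref{loc}--\eqref{rew} did not use Assumption \ref{a2}, so they remain valid. The strategy therefore earns at least $V_\infty(\pi)-\Err(0,0,e_X,3e_X+e_U')$. When $q=\iota=0$,
\begin{equation}\label{zero}
w_t=(1+L_P)^t(\xi+\zeta),\qquad c_t=\big((1+L_P)^t-1\big)(\xi+\zeta).
\end{equation}
So the loss is at most $4\Err_2$. Take the supremum over $\pi$.

\textbf{Upper estimate.} Run an optimal $N$-agent strategy, and construct a mean-field process alongside it as follows. Given $\mu_t$ and $\tilde\rho_t$, consider a triple $(x,\tilde x,u)$ in which $(\tilde x,u)\sim\tilde\rho_t$ and $x\sim\mu_t$ is maximally coupled with $\tilde x$. Let $\rho_t$ be the law of $(x,u)$. It has state marginal $\mu_t$ and the same action marginal as $\tilde\rho_t$, and
\[
|\rho_t-\tilde\rho_t|_1\le|\mu_t-\tilde\mu_t|_1.
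\]
Advance by \eqref{mf}, coupling $g_{t+1}$ maximally with $g_{t+1}^N$, independently of the local transitions. Given the joint past, $g_{t+1}$ has the law required in \eqref{mf}. By Section \ref{mfc}, this process earns at most $V_\infty^*$.

Keep the definitions of $\Omega_t$ and $\hat w_t$, and now put
\[
\hat d_t=\E[\one_{\Omega_t}|\mu_t-\tilde\mu_t|_1],\qquad\hat c_t=\E[\one_{\Omega_t}|\rho_t-\rho_t^N|_1].
\]
Lemma \ref{l2} gives $\hat c_t\le\hat d_t+\sigma_t$. It also gives $\hat w_t\le\hat d_t+2\sigma_t$, because $|\nu_t-\nu_t^N|_1\le|\tilde\rho_t-\rho_t^N|_1$. On $\Omega_t$, the definitions of $\mu_{t+1}$ and $\tilde\mu_{t+1}$ yield
\begin{equation}\label{track}
|\mu_{t+1}-\tilde\mu_{t+1}|_1\le\Big|\sum_{x,u}(\rho_t-\tilde\rho_t)(x,u)P(x,u,\mu_t,g_t,\nu_t)\Big|_1+L_P\big(|\mu_t-\mu_t^N|_1+|\nu_t-\nu_t^N|_1\big).
\end{equation}
The first term on the right is at most $|\mu_t-\tilde\mu_t|_1$. Hence $\hat d_{t+1}\le\hat d_t+L_P\hat w_t$, and by induction $\hat c_t,\hat w_t\le v_t$. Inequality \eqref{glob} holds as before. So does \eqref{rew}, since $R_t^N=r^{\MF}(\rho_t^N,g_t^N)$. Summing gives $V_N^*\le V_\infty^*+\Err_3$.

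\textbf{Explicit forms.} Let $\gamma(1+L_P)<1$. The bound on $\Err_2$ follows from \eqref{swap} and \eqref{zero}. The sum $\Sigma=\sum_t\gamma^tv_t$ is finite because $v_t\le2\sigma_t(1+L_P)^t$. By \eqref{swap} and Jensen's inequality,
\[
(1-\gamma HL_P)\Sigma=\sum_t\gamma^t\sqrt{8t|\X|/N}\le H\sqrt{8H|\X|/N}.
\]
Since $1-\gamma HL_P=H(1-\gamma(1+L_P))$ and $\Err_3\le(M_R+L_R+\gamma HM_RL_G)\Sigma$, the claim follows. \qed

\section{Proof of Theorem \ref{t3}}\label{p3}

Put $\phi(z)=1-\exp(-z/2)$, so that $2\phi$ is $1$-Lipschitz on $[0,\infty)$. Write $\|Z\|_2=(\E Z^2)^{1/2}$.

\subsection{Moment Lemma}

The following standard estimates are proved in Appendix \ref{pl3}.

\begin{lemma}\label{l3}
\textup{(i)} If $Z$ is a sum of independent centered variables with values in $[-1,1]$, and $Z$ has variance $\sigma^2$, then $\E|Z|\ge\frac12\min\{\sigma,\sigma^2\}$.

\textup{(ii)} Let $Y$ be the $\ell_1$ distance between the uniform distribution on $k\ge2$ points and the empirical distribution of $N$ independent samples from it. With $z=\min\{2,\sqrt{(k+1)/N}\}$, we have $\E Y\ge z/8$ and $\|Y\|_2\le z$.

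\textup{(iii)} If $Z\ge0$, $\E Z\ge z/144$ and $\|Z\|_2\le3z$, then $\E\phi(Z)\ge c'\min\{1,z\}$ for an absolute $c'>0$.
\end{lemma}

\subsection{The Epidemic Models}

Let $\X=\{*,1,\dots,k\}$, where $*$ means infected. Let $\mu^\circ$ be uniform on $\{1,\dots,k\}$, and put $A(\mu)=|\mu-\mu^\circ|_1$. Parts (a)--(c) use different functions $B(\nu)$ and different inputs to \eqref{rec}. In all three, $\xi=e_X$.
\begin{itemize}
\item[(a)] Here $(q,\iota,\zeta)=(L_Q,1,e_U)$ and $\U=\{*,1,\dots,l\}$. Let $\nu^\circ$ be uniform on $\{1,\dots,l\}$ and $B(\nu)=|\nu-\nu^\circ|_1$. The policy $\pi$ plays $*$ in state $*$. In other states it plays $*$ with probability $\phi(L_QA(\mu))$, and otherwise samples from $\nu^\circ$.
\item[(b)] Here $(q,\iota,\zeta)=(0,0,e_U')$ and no action is called $*$. Let $\nu^\circ$ give mass $1/(2N)$ to each of $j=\min\{|\U|-1,N\}$ actions, and the remaining mass to one other action. Put $B(\nu)=\min\{\zeta/4,|\nu-\nu^\circ|_1\}$. Every empirical distribution of $N$ actions is at distance at least $j/(2N)\ge\zeta/4$ from $\nu^\circ$, so $B(\nu_t^N)=\zeta/4$ under every strategy.
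\item[(c)] This is as in (b), but with $\zeta=0$ and $B=0$.
\end{itemize}

Write $W=A(\mu)+B(\nu)$. Let $\G=\{\mathsf{start},\mathsf{live},\mathsf{dead}\}$ and $g_0=\mathsf{start}$. In $\mathsf{start}$ the reward is $0$, each agent draws its next state from $\mu^\circ$, and the global state moves to $\mathsf{live}$. In the other two global states the rules are as follows.
\begin{itemize}
\item An agent whose state or action is $*$ moves to $*$. Any other agent moves to $*$ with probability $\phi(L_PW)$, and otherwise samples from $\mu^\circ$.
\item The global state moves from $\mathsf{live}$ to $\mathsf{dead}$ with probability $\phi(L_GW)$, and otherwise does not change.
\item The reward is $M_R$ if $x=*$, $u=*$ or $g=\mathsf{dead}$, and is $M_R\phi(L_RW/M_R)$ otherwise. In (b) its sign is reversed.
\end{itemize}
As $A$, $B$ and $2\phi$ are $1$-Lipschitz, Assumption \ref{a1} holds, and so does Assumption \ref{a2} in (a).

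From now on, count time from the first $\mathsf{live}$ step. The local dynamics then do not depend on the global state, and we realize them as in \cite{Sel}. Take independent thresholds $\vartheta_i$ with distribution function $\phi$, and independent samples $y_t^i\sim\mu^\circ$ and $\tilde y_t^i\sim\nu^\circ$. Write $A_t=A(\mu_t^N)$, $B_t=B(\nu_t^N)$ and $W_t=A_t+B_t$, and define the levels
\begin{equation}\label{lev}
D_0=0,\qquad C_t=D_t+qA_t,\qquad D_{t+1}=C_t+L_PW_t.
\end{equation}
Set $x_t^i=*$ if $\vartheta_i\le D_t$, and $x_t^i=y_t^i$ otherwise. In (a), set $u_t^i=*$ if $\vartheta_i\le C_t$, and $u_t^i=\tilde y_t^i$ otherwise. This gives the correct law because exponential variables are memoryless. Let $F(z)=\frac2N\#\{i:\vartheta_i\le z\}$. The next lemma is proved in Appendix \ref{pl4}.

\begin{lemma}\label{l4}
Let $\delta_0=10^{-8}$. For every $t$, $\E F(C_t)\ge\min\{c_t,\delta_0\}/136$. If $c_t\le\delta_0$, then also $\E W_s\ge w_s/144$ and $\|W_s\|_2\le3w_s$ for all $s\le t$.
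\end{lemma}

\subsection{Proof of Parts (a)--(c)}

The mean-field process stays at $\mu^\circ$, with $W=0$ and reward $0$. This holds under $\pi$ in (a), under the action distribution $\nu^\circ$ in (b), and under every policy in (c). In (b) the rewards are nonpositive, so the value $0$ is optimal. In (b) and (c) the actions of the $N$ agents have no effect. In each case the gap to be bounded is therefore $\gamma\sum_t\gamma^t\E|R_t^N|$.

Given the local trajectories, the global state is $\mathsf{live}$ at time $t$ with probability $\exp(-\frac12L_G\sum_{s<t}W_s)$. Hence
\[
\E|R_t^N|\ge M_R\max\big\{\tfrac12\E F(C_t),\ \E\phi(Z_t)\big\},\qquad Z_t=\frac{L_R}{M_R}W_t+L_G\sum_{s<t}W_s.
\]
If $c_t>\delta_0$, the first entry of the maximum is at least $\delta_0/272$. Otherwise it is at least $c_t/272$. In that case Lemmas \ref{l4} and \ref{l3}(iii) also give $\E\phi(Z_t)\ge c'\min\{1,z\}$, with $z=\frac{L_R}{M_R}w_t+L_G\sum_{s<t}w_s$. In both cases $\E|R_t^N|\ge c_*M_R\min\{2,c_t+z\}$ for an absolute $c_*>0$. Summing over $t$ and comparing with \eqref{B} proves (a)--(c). \qed

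\subsection{Proof of Part (d)}

Let $T=\lceil H\rceil$ and $p=1/T$. A local state consists of a block in $\{1,\dots,k\}$, a side in $\{+,-\}$ and a flag in $\{0,1\}$. Initially each block contains $n=N/k$ unflagged agents, half on each side. The actions are the commands $\mathsf{hold}$, $\mathsf{flag}$ and $\mathsf{swap}_J$ for $J\subseteq\{1,\dots,k\}$. Let $\G=\U\cup\{\star\}$ and $g_0=\mathsf{flag}$. Local transitions depend only on the local and global states.
\begin{itemize}
\item Under $\mathsf{hold}$ and $\star$, nothing changes.
\item Under $\mathsf{flag}$, each unflagged agent is flagged with probability $p$.
\item Under $\mathsf{swap}_J$, the flagged agents in the blocks of $J$ change sides, and all flags are cleared.
\end{itemize}
Let $I(\mu)=\max\{0,\mu(+)-\mu(-)\}$, where $\mu(\pm)$ is the mass on side $\pm$. From $g\ne\star$, the next global state is $\star$ with probability $\phi(I(\mu))$, and is otherwise drawn from $\nu$. The state $\star$ is absorbing, and $r=M_R\one\{g=\star\}$. Assumption \ref{a1} holds with $L_R=L_P=0$ and $L_G=1$.

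Every local kernel commutes with the exchange of sides. The mean-field distribution therefore remains symmetric under every policy, so $I(\mu_t)=0$ and $V_\infty^*=0$.

The $N$ agents vote unanimously, and so they choose the next global state unless it is $\star$. They run $T$ rounds of $\mathsf{flag},\mathsf{hold},\mathsf{swap}_J$ and then hold forever. During each $\mathsf{hold}$ step of a round, they select as $J$ the blocks with more flagged agents on side $-$ than on side $+$.

We first analyze this process with the jump to $\star$ suppressed. Let $Q_j\ge0$ be the number of agents on side $+$ minus the number on side $-$, in a fixed block, after $j$ rounds. Then $Q_{j+1}=Q_j+2\max\{0,G_j\}$, where $G_j$ is the number flagged on side $-$ minus the number flagged on side $+$. Given the past, $G_j$ has mean $-pQ_j$ and variance $\sigma^2=np(1-p)\ge n/(2T)\ge1$. By Lemma \ref{l3}(i), the positive part of the centered variable $G_j+pQ_j$ has mean at least $\sigma/4$. Therefore
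\[
\E Q_{j+1}\ge(1-2p)\E Q_j+\sigma/2,\qquad\|Q_{j+1}-Q_j\|_2\le2\sigma.
\]
It follows that $\E Q_T\ge\frac{T\sigma}4(1-(1-2p)^T)\ge T\sigma/5$ and $\|Q_T\|_2\le2T\sigma$.

From time $3T$ on, $I(\mu_t^N)$ equals a fixed random variable $I_\infty$. Summing over blocks gives $\E I_\infty\ge z/5$ and $\|I_\infty\|_2\le2z$, where $z=T\sigma/n\ge\sqrt{T|\X|/(8N)}$. Now restore the jumps. By Lemma \ref{l3}(iii),
\[
\mathbb P(g_{4T}^N=\star)\ge\E\phi(TI_\infty)\ge c'\min\{1,Tz\}.
\]
Thus $V_N^*\ge c'M_RH\gamma^{4T}\min\{1,Tz\}$. Since $H\ge2$, we have $\gamma^H\ge1/4$ and $H\le T\le3H/2$, so $\gamma^{4T}\ge4^{-6}$. This proves (d). \qed

\section{Proofs of Corollary \ref{cor} and Theorem \ref{t4}}\label{p4}

Constants here may depend on the fixed parameters. For $S>1$ and $0<z\le1$, let $t_0=\lceil\log(1/z)/\log S\rceil$. Then
\begin{equation}\label{psi}
\sum_t\gamma^t\min\{1,S^tz\}=z\sum_{t<t_0}(\gamma S)^t+H\gamma^{t_0}\asymp\psi_S(z).
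\end{equation}
For $z>1$ the sum is $H\asymp\psi_S(z)$.

By \eqref{lin}, the quantities $c_t$, $w_t$ and $\sum_{s<t}w_s$ are $\mathcal O(S^t(\xi+\zeta))$. Also $c_t\ge d_t\ge L_PS^{t-1}(\xi+\zeta)$ for $t\ge1$. Hence $\Err(q,\iota,\xi,\zeta)\asymp\psi_S(\xi+\zeta)$. Similarly,
\[
v_t=2\sigma_t+2L_P\sum_{s<t}(1+L_P)^{t-1-s}\sigma_s=\mathcal O\big((1+L_P)^t\sqrt{|\X|/N}\big),
\]
so $\Err_3=\mathcal O(\psi_{1+L_P}(\sqrt{|\X|/N}))$. Theorems \ref{t1}, \ref{t2} and \ref{t3}(a)--(c) now give the corollary.

For Theorem \ref{t4}, put $S=\kappa+L_P$ and $z=\sqrt{|\X|/N}+|\U|/N$, and return to Appendix \ref{p2}. In the lower estimate, an agent and its shadow take the same action, so Assumption \ref{a3} replaces $\hat c_t$ by $\kappa\hat d_t$ in \eqref{loc}. In the upper estimate, $\rho_t$ and $\tilde\rho_t$ are the laws of $(x,u)$ and $(\tilde x,u)$, so the first term on the right of \eqref{track} is at most $\kappa|\mu_t-\tilde\mu_t|_1$. In both cases
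\[
\hat d_{t+1}\le\kappa\hat d_t+L_P\hat w_t,\qquad\hat c_t,\hat w_t\le\hat d_t+4z\sqrt{t+1},
\]
and the error is at most $\mathcal B[\hat c,\hat w]$. If $S>1$, these sequences are $\mathcal O(S^tz)$, and \eqref{psi} applies. If $S\le1$, they are $\mathcal O((t+1)^{3/2}z)$, and the error is $\mathcal O(\min\{1,z\})$. \qed

\section{Proof of Lemma \ref{l1}}\label{pl1}

The mean-field process does not depend on the shadows. We may therefore condition on its whole trajectory without changing their transition rules, and we do so throughout. Since $p$ has conditional mean $p^\circ$, induction shows that the empirical state-action distribution of the shadows has mean $\rho_t$. This proves the identity for rewards.

We claim that, for every $f:\X\to\mathbb R$,
\begin{equation}\label{var}
\operatorname{Var}\langle\bar\mu_t,f\rangle\le\langle\mu_t,f^2\rangle/N.
\end{equation}
The variance vanishes at $t=0$. Assume the claim at time $t$. Put $K(x)=\sum_u\pi_t(x,\mu_t,g_t)(u)P_t(x,u)$ and $(Kf)(x)=\langle K(x),f\rangle$. Given the past and $p$, the next shadow states are independent, with laws $k_i=\sum_up_i(u)P_t(\bar x_t^i,u)$.

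By \eqref{poly}, the conditional mean of $\langle\bar\mu_{t+1},f\rangle$ is $\langle\bar\mu_t,Kf\rangle$. By induction, its variance is at most $\langle\mu_t,(Kf)^2\rangle/N$. Averaging $k_i$ over $p$ gives $K(\bar x_t^i)$. So, by Jensen's inequality, the expected conditional variance is
\[
\frac1{N^2}\sum_i\E\big[\langle k_i,f^2\rangle-\langle k_i,f\rangle^2\big]\le\frac{\langle\mu_{t+1},f^2\rangle-\langle\mu_t,(Kf)^2\rangle}N.
\]
Adding the two terms proves \eqref{var}. Applying it to indicators gives $\E|\bar\mu_t-\mu_t|_1\le\sum_x\sqrt{\mu_t(x)/N}\le\sqrt{|\X|/N}$. An $\ell_1$ distance between distributions is also at most $2$, so we obtain $e_X$.

Independent shadows have independent actions. Thus $\operatorname{Var}\bar\nu_t(u)\le\nu_t(u)/N$, and the bound $e_U$ follows in the same way.

For coordinated shadows, the polytope is defined by nonnegativity and $N+|\X|+|\U|$ linear equations. A vertex has at most that many nonzero coordinates. Each $p_i$ has at least one, so the set $\mathcal R$ of indices for which $p_i$ is not a point mass has size at most $|\X|+|\U|$. By \eqref{poly}, the conditional mean of $\bar\nu_t$ given the past and $p$ is $\nu'=\frac1N\sum_ip_i^\circ$. The conditional mean of $|\bar\nu_t-\nu'|_1$ is at most
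\[
\frac1N\sum_u\Big(\sum_{i\in\mathcal R}p_i(u)\Big)^{1/2}\le\frac{\sqrt{|\U||\mathcal R|}}N\le\frac{|\X|+|\U|}N.
\]
Finally, $|\nu'-\nu_t|_1\le|\bar\mu_t-\mu_t|_1$ and $\min\{2,(|\X|+|\U|)/N\}\le2e_X+e_U'$. \qed

\section{Proof of Lemma \ref{l2}}\label{pl2}

The equality holds because $\rho_t^N$ and $\tilde\rho_t$ have the same conditional action laws. For the inequality, condition on the history up to the actions at time $t$. Let
\[
K(x)=\sum_u\hat\pi_t(u|x)P(x,u,\mu_t^N,g_t^N,\nu_t^N),\qquad m=\mu_t^NK.
\]
Then $\tilde\mu_{t+1}=\tilde\mu_tK$, and $\mu_{t+1}^N(y)$ has conditional mean $m(y)$ and conditional variance at most $m(y)/N$. By induction, $\mu_{t+1}^N\ll m\ll\tilde\mu_{t+1}$ almost surely. Writing $\E_t$ for the conditional expectation, we obtain
\[
\E_t\KL(\mu_{t+1}^N\|\tilde\mu_{t+1})=\E_t\KL(\mu_{t+1}^N\|m)+\KL(\mu_t^NK\|\tilde\mu_tK)\le\frac{|\X|}N+\KL(\mu_t^N\|\tilde\mu_t).
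\]
The last step uses $\KL(\mu\|m)\le\sum_{y:m(y)>0}(\mu(y)-m(y))^2/m(y)$ and the data-processing inequality. Thus $\E\KL(\mu_t^N\|\tilde\mu_t)\le t|\X|/N$. Pinsker's inequality $|\mu-\mu'|_1^2\le2\KL(\mu\|\mu')$ and Jensen's inequality finish the proof. \qed

\section{Proof of Lemma \ref{l3}}\label{pl3}

(i) Assume $\sigma>0$. Expanding the fourth power gives $\E Z^4\le3\sigma^4+\sigma^2$. By H\"older's inequality, $\E|Z|\ge\sigma^3/\sqrt{\E Z^4}\ge\frac12\min\{\sigma,\sigma^2\}$.

(ii) Each of the $k$ counts has variance between $N/(2k)$ and $N/k$. The Cauchy--Schwarz inequality gives $\E Y^2\le k/N$, and $Y\le2$ always. By (i) and $k\ge\frac23(k+1)$, we have $\E Y\ge\frac12\min\{\sqrt{k/(2N)},\frac12\}\ge z/8$.

(iii) For $z>0$, the Paley--Zygmund inequality gives $\mathbb P(Z\ge z/288)\ge(\E Z)^2/(4\E Z^2)\ge864^{-2}$. The claim follows since $\phi(z/288)\ge\phi(1/288)\min\{1,z\}$. \qed

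\section{Proof of Lemma \ref{l4}}\label{pl4}

Let $Y_t$ be the $\ell_1$ distance between $\mu^\circ$ and the empirical distribution of $(y_t^i)_i$. In (a), define $Y_t'$ in the same way from $\nu^\circ$ and $(\tilde y_t^i)_i$. In (b) and (c), put $Y_t'=\zeta/4$.

We have $A(\mu)=2\sum_{y=1}^k\max\{0,1/k-\mu(y)\}\ge2\mu(*)$. So, for fixed samples, infecting more agents can only increase $A_t$. The same holds for $B_t$. Together with the triangle inequality, this gives
\begin{equation}\label{sand}
\max\{F(D_t),Y_t\}\le A_t\le F(D_t)+Y_t,\qquad\max\{\iota F(C_t),Y_t'\}\le B_t\le\iota F(C_t)+Y_t'.
\end{equation}

\textbf{Step 1: second moments.} The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that the empirical distribution function of $N$ i.i.d.\ samples has uniform error above $s$ with probability at most $2\exp(-2Ns^2)$. Hence $\Gamma=\sup_{z\ge0}|F(z)-2\phi(z)|$ satisfies $\|\Gamma\|_2\le2/\sqrt N$. This is at most $2\xi$, and in (a) it is also at most $2\zeta$.

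Since $F(z)\le z+\Gamma$, Lemma \ref{l3}(ii) and \eqref{sand} give $\|A_t\|_2\le\|D_t\|_2+3\xi$ and $\|B_t\|_2\le\iota\|C_t\|_2+3\zeta$. Comparing \eqref{lev} with \eqref{rec}, we get by induction
\begin{equation}\label{sec}
\|D_t\|_2\le3d_t,\qquad\|C_t\|_2\le3c_t,\qquad\|W_t\|_2\le3w_t.
\end{equation}

\textbf{Step 2: saturation.} List the levels $D_0,C_0,D_1,\dots$ as $\ell_0\le\ell_1\le\cdots$. The increment $h_j=\ell_{j+1}-\ell_j$ is determined by the history up to level $\ell_j$. Given that history, each threshold above $\ell_j$ also exceeds $\ell_{j+1}$ with probability $\exp(-h_j/2)$. Since $h\exp(-h/2)\le2\phi(h)\le h$,
\[
\E\big[h_j\big(1-\tfrac12F(\ell_{j+1})\big)\big]\le\E\big[F(\ell_{j+1})-F(\ell_j)\big]\le\E h_j.
\]
Summing and using the monotonicity of $F$, we obtain for each level $\ell$ in the list
\[
\E\ell-\tfrac12\E[\ell F(\ell)]\le\E F(\ell)\le\E\ell.
\]
As $F\le2$, we have $\|F(\ell)\|_2^2\le2\E\ell$. The Cauchy--Schwarz inequality, \eqref{sec} and $\frac32\sqrt6<4$ now give
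\begin{equation}\label{sat}
\E F(D_t)\ge\E D_t-4d_t^{3/2},\qquad\E F(C_t)\ge\E C_t-4c_t^{3/2}.
\end{equation}

\textbf{Step 3: growth.} We show that
\begin{equation}\label{grow}
\E D_t\ge d_t/96-16d_t^{3/2}.
\end{equation}
Let $f=\lambda\xi+L_P\zeta$, so that $d_{t+1}=Sd_t+f$. If $f=0$, then $d_t=0$ and there is nothing to prove. Assume $f>0$, which forces $S>1$. For $m\ge0$, put $\alpha(m)=\max\{m,\xi/8\}$ and
\[
\Phi(m)=m+(q+L_P)\alpha(m)+L_P\max\{\iota(m+q\alpha(m)),\ \zeta/8\}.
\]
The map $\Phi$ is nondecreasing and $S$-Lipschitz. It is at least $Sm$, at least $m+\lambda\xi/8$, and at least $m+L_P\zeta/8$. Hence $\Phi(m)\ge\max\{Sm,m+f/16\}$.

Let $m_0=0$ and $m_{t+1}=\Phi(m_t)$. Put $\tau=\lceil1/(S-1)\rceil$, and note that $S^{\tau-1}\le3$. For $t\le\tau$ we have $m_t\ge tf/16$ and $d_t\le3tf$. For $t>\tau$ we have $m_t\ge S^{t-\tau}\tau f/16$ and $d_t\le fS^t/(S-1)\le6\tau fS^{t-\tau}$. So $m_t\ge d_t/96$ for all $t$.

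By \eqref{lev}, \eqref{sand}, \eqref{sat} and Lemma \ref{l3}(ii),
\[
\E D_{t+1}\ge\Phi(\E D_t)-4\lambda d_t^{3/2}-4\iota L_Pc_t^{3/2}\ge\Phi(\E D_t)-8(d_{t+1}-d_t)\sqrt{d_{t+1}}.
\]
The last step holds because $d_t\le c_t\le d_{t+1}$ and both $\lambda d_t$ and $\iota L_Pc_t$ are at most $d_{t+1}-d_t$. Iterating, and using $S^{t-1-s}d_{s+1}\le d_t$, we get
\[
m_t-\E D_t\le8\sum_{s<t}S^{t-1-s}(d_{s+1}-d_s)\sqrt{d_{s+1}}\le8d_t\sum_{s<t}\frac{d_{s+1}-d_s}{\sqrt{d_{s+1}}}\le16d_t^{3/2}.
\]
This proves \eqref{grow}.

\textbf{Step 4: the case $c_t\le\delta_0$.} For $s\le t$ we have $\sqrt{d_s}\le\sqrt{c_s}\le10^{-4}$. By \eqref{sat} and \eqref{grow}, $\E D_s\ge\E F(D_s)\ge d_s/120$. Then \eqref{sand} gives
\[
\E A_s\ge\max\{d_s/120,\ \xi/8\}\ge a_s/128.
\]
Hence $\E C_s\ge c_s/128$, and \eqref{sat} gives $\E F(C_s)\ge c_s/136$. Finally, $\E B_s\ge\max\{\iota c_s/136,\zeta/8\}\ge b_s/144$. Together with \eqref{sec}, this proves all the claims in this case.

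\textbf{Step 5: the case $c_t>\delta_0$.} Replace $(q,L_P)$ by $(\theta q,\theta L_P)$ with $\theta\in[0,1]$. The resulting $c_t$ is continuous in $\theta$ and vanishes at $\theta=0$, so some $\theta$ makes it equal to $\delta_0$. Keep the same thresholds and samples. Since $A_s$ and $B_s$ are nondecreasing in the levels, induction in \eqref{lev} shows that no level increases under this replacement. Step 4, applied to the modified process, therefore gives $\E F(C_t)\ge\delta_0/136$ for the original one. \qed

\end{document}
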